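\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Select}{\mathrm{Select}}

\newtheorem{theo}{Theorem}
\newtheorem{proposition}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Computational Barrier for Finding Block Boundaries in Block Wise Constant Matrices: An Application to Random Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much signal is needed to find all the block boundaries (change-points) of an $n\times n$ block wise constant matrix in Gaussian noise, with and without a constraint on computing time. The number $K$ of blocks per axis, their sizes and their levels are arbitrary and unknown. We first show that the energy needed per boundary is, up to a constant, the same as if the boundaries of the other axis were known. Then, we give an algorithm that runs in nearly linear time and whose only extra cost is an explicit index $H$ counting the narrow blocks. Under the Gaussian hidden clique hypothesis, every polynomial-time method pays this cost (up to a logarithm when $H>K$). Finally, for about $K=n^\kappa$ boundaries placed at random, we find that the statistical threshold is $\sqrt{K\log K}$, whereas the polynomial-time threshold is $\min(K^{2/3},\sqrt n)$.
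\end{abstract}

\section{Introduction}

Chromosome conformation (HiC) data come as a very large matrix indexed by consecutive genomic positions, in which interacting regions appear as rectangular blocks. Brault, Chiquet and L\'evy-Leduc \cite{BCL} modelled such a matrix as constant on the cells of an unknown grid, plus white noise. They asked for a way of finding the lines of the grid that is efficient both statistically and computationally. They proposed a fast Lasso-type method, with a consistency result which assumes that the method returns the right number of boundaries. They also pointed out that dynamic programming, the standard tool for sequences, does not apply to grids. This raises a basic question. Is the loss of dynamic programming a technical inconvenience, or does every fast method need more signal than the best slow one?

For one-dimensional data there is no such conflict. The difficulty of a change-point is measured by its energy, that is, its squared jump times its distance to the nearest other change-point. The minimal energies are known and are attained by fast algorithms, for scalar sequences \cite{VFLR} and for vector sequences \cite{PCV}. One may apply \cite{PCV} to the sequence of rows of a matrix. Since the jumps are dense vectors of $\R^n$, this needs an energy of order at least $\sqrt n$, however few blocks there are. In two dimensions, \cite{MYR} recovers general rectangular partitions by dyadic CART. The condition there bears on the smallest block and the smallest difference between levels, and it grows linearly with the number of blocks. Statistical and computational limits are known for a submatrix with elevated mean whose rows and columns are arbitrary subsets \cite{BIS,CLR,MW}; see \cite{OJBH} for inhomogeneous submatrices. Those results do not cover blocks with arbitrary sizes and levels.

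Three difficulties are specific to grids. Firstly, the problem is circular. Knowing the $K$ column segments would reduce each row jump to a vector of dimension $K$, and conversely, but near the threshold there may be no boundary that is detectable on its own. Secondly, the blocks live on many scales, and it is not clear which scale determines the difficulty. Thirdly, the energy of a boundary may be spread over the other axis in any way, so that missing a few columns can hide a row.

In this paper, we show that the two kinds of efficiency are in general incompatible, and we identify the quantity that separates them. Let $\gamma$ be the logarithm of $n$ divided by the length of the shortest segment. Up to constants, the minimal energy is
\[
\sqrt{K\gamma}+\gamma\ \text{ with unlimited time,}\qquad
H+\sqrt{K\gamma}+\gamma\ \text{ in polynomial time.}
\]
Roughly speaking, $H$ is the largest $h$ such that $h$ segments are shorter than $n/h^2$. The polynomial-time lower bound is conditional on a hidden clique hypothesis, and it loses at most a logarithm when $H>K$. The other three bounds are unconditional. The gap does not require a contrived grid: for boundaries placed at random, $H$ is of order $K^{2/3}$ as long as $K\le n^{3/4}$.

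Several tools come from earlier work. The multiscale windows and their bottom-up aggregation are adapted from \cite{PCV}. The symmetry between the truth and a posterior sample is the Nishimori identity, see \cite{ZK}. Removing a logarithm by repeated pruning is an idea of \cite{DGP} for cliques, and our reductions follow the approach of \cite{BR,MW}. The new ingredients are the index $H$, a leave-out argument for posterior samples which resolves the circularity, and an algorithm in which the two axes coarsen each other.

Section~\ref{sec:framework} describes the model and states the main results. The algorithm is given in Section~\ref{sec:impl} and is made adaptive in Section~\ref{sec:selection}. Section~\ref{sec:random} treats random grids. The proofs are in Appendix~\ref{sec:proofs}.

\section{Statistical framework}\label{sec:framework}

\subsection{Statistical modeling}

Throughout, $(a,b]$ is an interval of integers, the powers of two are $1,2,4,\dots$, and $C,c$ are positive universal constants which may change from line to line. We observe
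\begin{equation}\label{eq:model}
\Y=\U+\E\in\R^{n\times n},
\end{equation}
where the entries of $\E$ are iid $\mathcal N(0,1)$. A \emph{cut} is an element of $\{1,\dots,n-1\}$. A cut $t$ is a row change-point if rows $t$ and $t+1$ of $\U$ differ. Its \emph{jump} $\Delta_t\in\R^n$ is row $t+1$ minus row $t$. Column change-points are defined in the same way. The $K_1$ row change-points split $(0,n]$ into $K_1+1$ intervals, called \emph{segments}, and similarly for the $K_2$ column change-points. A jump on one axis is constant on each segment of the other axis.

The \emph{spacing} $r_t$ of a change-point $t$ is the length of the shorter of its two adjacent segments, and its \emph{energy} is $\En_t=r_t\|\Delta_t\|^2$. We put
\[
\En=\min_t\En_t,\qquad K=1+\max(K_1,K_2),\qquad L=\frac{n}{\text{length of the shortest segment}},
\]
where both axes are taken into account, and $\En=\infty$ if there is no change-point. Thus $K\le L\le n$. Adjacent blocks are allowed to have equal levels.

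An estimator returns a set of cuts for each axis. We say that it \emph{recovers the grid} if, on each axis, it returns the right number of cuts and the $k$th of them, $\hat t$, and the $k$th change-point, $t$, satisfy
\begin{equation}\label{eq:recover}
|\hat t-t|\le r_t/8\qquad\text{for every }k.
\end{equation}
Estimators may be randomized. Running times count operations on real numbers and draws from explicit one-dimensional laws.

\subsection{Theoretical results}

Fix an error probability $\alpha\in(0,1/4]$. Our results involve the two quantities
\begin{align}
\Psi&=\sqrt{K\gamma}+\gamma,\qquad\text{where }\gamma=\log(L/\alpha),\notag\\
H&=\min\Big\{h\ge1:\ \sum_{I}\log_+\frac{n}{h^2|I|}\le h\ \text{ on both axes}\Big\}.\label{eq:H}
\end{align}
The sum runs over the segments $I$ of an axis, and $\log_+=\max(\log,0)$. The inequality in \eqref{eq:H} holds for every $h\ge H$. Clearly $H\le\sqrt L$ and $H\le\max(1,K\log L)$. If an axis consists of one long segment and $K-1\ge1$ segments of length $n/L$, its index is of order $K\log(1+\sqrt L/K)$. This is the detection rate for a single $K$-sparse vector of $\R^L$, see \cite{CCT}.

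For the lower bounds, let $\mathcal U(K_0,L_0,H_0,\eta)$ be the set of matrices with $K\le K_0$, $L\le L_0$, $H\le H_0$ and $\En\ge\eta>0$. We shall use the following assumptions. The first one only excludes degenerate classes.

\begin{itemize}
\item[\bf(A1)] $3\le K_0\le L_0/2$, $L_0\le n$ and $\max(\sqrt{2K_0},3\log L_0)\le H_0\le\sqrt{L_0}$.
\item[\bf(A2)] (Gaussian hidden clique.) Let $N_0\to\infty$ and $k=o(\sqrt{N_0})$. Under the null hypothesis, $(Z_{ij})_{i<j\le N_0}$ are iid $\mathcal N(0,1)$. Under the alternative, $1$ is added to $Z_{ij}$ for all $i,j$ in a uniformly random set of size $k$. For every sequence of randomized polynomial-time tests, the sum of the two error probabilities is at least $1-o(1)$.
\item[\bf(A3)] (Planted clique.) The same holds for testing the random graph $G(N_0,1/2)$ against this graph with a clique planted on a uniformly random set of size $k$.
\end{itemize}
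Assumptions (A2) and (A3) are standard but unproved; see \cite{DM,MRZ} for the first and \cite{BB} for the second. They are used only for the computational lower bounds.

\begin{theo}[Statistical threshold]\label{th:stat}
\emph{(i)} There is an estimator, depending only on $n$ and $\alpha$, which recovers the grid with probability at least $1-\alpha$ for every $\U$ such that $\En\ge C\Psi$.

\emph{(ii)} Assume (A1) and $\eta\le(\sqrt{K_0\log L_0}+\log L_0)/4$. As $L_0\to\infty$, every estimator fails with probability at least $1/2-o(1)$ for some $\U\in\mathcal U(K_0,L_0,H_0,\eta)$, even if it is given the column change-points.
\end{theo}

\begin{theo}[Nearly linear time]\label{th:algo}
The estimator of Section~\ref{sec:selection}, which depends only on $n$ and $\alpha$, recovers the grid with probability at least $1-\alpha$ for every $\U$ such that
\[
\En\ge C(H+\Psi).
\]
It uses $O(n^2\log^2(n)\log\log(n/\alpha))$ operations.
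\end{theo}

\begin{theo}[Computational barrier]\label{th:hard}
Let $n\to\infty$, let $(K_0,L_0,H_0)$ satisfy (A1), and suppose that $h=\min(K_0,H_0)$ is at least a fixed positive power of $n$. Assume either (A2) and $\eta=o(h)$, or (A3) and $\eta=o(h/\log n)$. Then, for every polynomial-time estimator, the infimum over $\mathcal U(K_0,L_0,H_0,\eta)$ of the probability of recovering the grid tends to zero.
\end{theo}

Hence, in the setting of Theorem~\ref{th:hard} with $H_0\le K_0$ and under (A2), the polynomial-time threshold has exact order $H_0+\sqrt{K_0\log L_0}$. A method that is both fast and rate optimal then exists if and only if $H_0=O(\sqrt{K_0\log L_0})$. If $H_0>K_0$, Theorems~\ref{th:algo} and \ref{th:hard} differ by a factor $O(\log n)$, because $H\le\max(1,K\log L)$.

Once \eqref{eq:recover} holds, the locations can be refined by projecting on an estimated jump direction, as in \cite{WS}.

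\begin{proposition}\label{prop:loc}
In Theorem~\ref{th:stat}(i) and Theorem~\ref{th:algo}, after increasing $C$, a further $O(n^2)$ operations give estimates such that, with probability at least $1-2\alpha$,
\[
|\tilde t-t|\le C\gamma\,(1+K/\En_t)\,\|\Delta_t\|^{-2}\qquad\text{for all change-points }t.
\]
\end{proposition}

The upper bounds rest on three lemmas. The first one provides a small family of contrasts that sees every change-point. A \emph{window} of an axis is a pair $w=(s,\rho)$, where the \emph{radius} $\rho$ is a power of two and the \emph{centre} $s\in[\rho,n-\rho]$ is a multiple of $\lceil\rho/2\rceil$. Its \emph{support} is $(s-\rho,s+\rho]$ and its \emph{interior} is the set of cuts $t$ with $|t-s|<\rho$. An axis has at most $4n/u$ windows of radius at least $u$. The windows of a given radius split into at most four families, each with pairwise disjoint supports. Let
\[
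\psi_w=(\mathbf 1_{(s,s+\rho]}-\mathbf 1_{(s-\rho,s]})/\sqrt{2\rho}.
\]
For a matrix $\V$, write $\V(w)=\V^\top\psi_w$ for a row window and $\V(w)=\V\psi_w$ for a column window. The vectors $\E(w)$ are standard Gaussian, and they are independent for windows of one axis with disjoint supports. A window is \emph{null} for $\U$ if its interior contains no change-point of its axis. In that case $\U(w)=0$.

\begin{lemma}\label{lem:window}
To each change-point $t$ one can attach a window $w_t$ with the following properties. Its radius is at least $r_t/64$, its interior contains $t$, and its support lies in $(t-r_t,t+r_t]$. The vector $\U(w_t)$ is a multiple of $\Delta_t$ and $\|\U(w_t)\|^2\ge\En_t/256$. Every window whose radius is at most that of $w_t$, and whose interior meets that of $w_t$, has its centre within $r_t/8$ of $t$.
\end{lemma}

In particular, the interior of $w_t$ lies within $r_t/8$ of $t$. On each axis, the windows $w_t$ of the change-points of even rank have disjoint supports, and so do those of odd rank.

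The second lemma says that a rough grid retains a fixed share of every jump. A set $G$ of cuts divides $(0,n]$ into intervals. Split each of them into four consecutive pieces, possibly empty, whose lengths differ by at most one. Let $\Pi_G$ be the orthogonal projection on the vectors that are constant on each piece. Its rank is at most $4(|G|+1)$. We say that $G$ \emph{captures} a segment $I=(t',t'']$ if $G\cup\{0,n\}$ has a point within $|I|/8$ of $t'$ and a point within $|I|/8$ of $t''$. Given $v\in\R^n$, the \emph{weight} of an interval $I$ is $\omega(I)=\sum_{j\in I}v_j^2$.

\begin{lemma}\label{lem:capture}
If $v$ is constant on each segment, then $\|\Pi_Gv\|^2\ge\frac38\sum_{I\text{ captured}}\omega(I)$.
\end{lemma}

The third lemma is a standard deviation bound. Let $Q(D,x)=D+2\sqrt{Dx}+2x$.

\begin{lemma}\label{lem:chi}
Let $X$ be $\chi^2$ with $D$ degrees of freedom and noncentrality $B$, and let $x>0$. If $B=0$, then $\PP(X>Q(D,x))\le e^{-x}$. If $B\ge12(\sqrt{Dx}+x)$, then $\PP(X\le Q(D,x))\le e^{-x}$.
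\end{lemma}

\begin{remark}
The assumptions of \cite{BCL} on jumps and spacings imply $\|\Delta_t\|^2/\log n\to\infty$ and $\En/(n\log n)\to\infty$, while $H+\Psi=O(\sqrt{n\log n})$ for $\alpha=1/n$. For Gaussian noise, Proposition~\ref{prop:loc} therefore gives the exact change-points under those assumptions, with no hypothesis on the number of estimated ones.
\end{remark}

\section{Implementation}\label{sec:impl}

The estimator of Theorem~\ref{th:stat} comes from the minimax theorem and is not explicit. We now describe the fast one. It starts with about $H^2$ candidate cuts on each axis. The column candidates are used to discard row candidates, and conversely. Each round halves a bound on the number of superfluous candidates, which makes the tests of the next round more powerful.

Two tests are applied to a vector $z\sim\mathcal N(v,\mathrm{Id}_n)$. The \emph{grid test} with parameters $(G,x)$ rejects if $\|\Pi_Gz\|^2>Q(\operatorname{rank}\Pi_G,x)$. The second test deals with segments that the candidates may fail to capture. Call dyadic the intervals $(j2^i,(j+1)2^i]\subset(0,n]$, and put $\phi_J=\mathbf 1_J/\sqrt{|J|}$. For a power of two $\ell$, let
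\[
T_\ell(z)=\max_{\mathcal J}\sum_{J\in\mathcal J}\Big(\langle z,\phi_J\rangle^2-8\log\frac{2\ell}{|J|}\Big),
\]
where $\mathcal J$ ranges over the possibly empty families of disjoint dyadic intervals of length at most $\ell$. The usual recursion on the dyadic tree \cite{Do} computes $T_\ell$ in $O(n)$ operations. The \emph{scan test} with parameters $(\ell,x)$ draws a fresh standard Gaussian vector $\xi$ and rejects if
\[
T_\ell(z)-T_\ell(\xi)>2C_1\big(\sqrt{\lceil n/\ell\rceil x}+x\big).
\]

\begin{lemma}\label{lem:scan}
There are universal constants $C_1,C_2$ such that the following holds for $x\ge1$. If $v=0$, the scan test rejects with probability at most $e^{-x}$. It rejects with probability at least $1-e^{-x}$ if there is a family $\mathcal K$ of disjoint intervals of length at most $8\ell$, on each of which $v$ is constant, with
\[
\sum_{I\in\mathcal K}\omega(I)\ge C_2\Big(\sum_{I\in\mathcal K}\log\frac{16\ell}{|I|}+\sqrt{\lceil n/\ell\rceil x}+x\Big).
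\]
\end{lemma}

Rejections are turned into cuts as follows. Given a set $F$ of windows of one axis, go through $F$ by increasing radius, and keep a window if its interior is disjoint from those of the windows already kept. Let $\Select(F)$ be the set of centres of the kept windows.

\begin{lemma}\label{lem:select}
On axis $d$, at most $K_d$ kept windows are non-null. If $w_t\in F$, then $\Select(F)$ has a point within $r_t/8$ of $t$.
\end{lemma}

Lastly, we need independent copies of the data. If $\sum_i\sigma_i^{-2}\le1$, the matrix $\operatorname{diag}(\sigma_i^2)-\mathbf 1\mathbf 1^\top$ is positive semidefinite. Adding to each entry of $\Y$ an independent centred Gaussian vector with this covariance produces independent matrices distributed as $\U+\sigma_i\E$. We call them copies with noise levels $\sigma_i$.

Algorithm 1 takes a guess $h$ for $H$ and a guess $\lambda$ for $L$. With $A_1=40C_2$ and $A_2=4A_1+103$, its parameters are
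\begin{gather*}
g=20\log(\lambda/\alpha),\qquad R=\lceil\log_2g\rceil,\qquad b_i=2^{-i-1}n/h^2,\\
\ell_i=\text{the smallest power of two not less than }2^in/h^2,\\
(\sigma_i,x_i,u_i)=\big(2(i+1),\,A_2(i+1),\,b_{i+1}/64\big)\ \text{ for }i<R,\qquad
(\sigma_R,x_R,u_R)=\big(2,\,g,\,n/(64\lambda)\big).
\end{gather*}

\medskip
\noindent\hrulefill

\noindent\textbf{Algorithm 1: Alternating coarsening}
\begin{enumerate}
\item Produce a copy $\Y^*$ with noise level $2$, and copies $\Y^0,\dots,\Y^R$ with noise levels $\sigma_0,\dots,\sigma_R$.
\item Let $G^0_1=G^0_2$ be the set of cuts that are multiples of $\max(1,\lfloor b_0/8\rfloor)$.
\item For $i=0,\dots,R$ and for each axis $d\in\{1,2\}$:
\begin{enumerate}
\item For each window $w$ of axis $d$ with radius at least $u_i$, apply the grid test $(G^i_{3-d},x_i)$ to $\Y^i(w)/\sigma_i$ and the scan test $(\ell_i,x_i)$ to $\Y^*(w)/2$. Let $F^i_d$ be the set of windows for which at least one test rejects.
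\item If $i<R$, let $G^{i+1}_d$ be the union of $\Select(F^i_d)$ and the cuts that are multiples of $\ell_{i+1}$.
\end{enumerate}
\item Return $F^R_1$ and $F^R_2$.
\end{enumerate}
\noindent\hrulefill
\medskip

Step 1 is possible because $1/4+1/4+\pi^2/24<1$. Using cumulative sums, each window is processed in $O(n)$ operations, and there are at most $8n$ windows. The algorithm therefore costs $O(n^2R)$ operations.

\begin{proposition}\label{prop:algo}
Suppose that $H\le h<2H$, $L\le\lambda<2L$ and $\En\ge C(H+\Psi)$. With probability at least $1-\alpha/2$, the output of Algorithm 1 contains $w_t$ for every change-point $t$.
\end{proposition}

\section{Model selection}\label{sec:selection}

None of $K$, $L$ and $H$ is known in practice. However, the tests of the last round keep their level whatever the guess, so a wrong guess does not create false boundaries. We therefore run Algorithm 1 for all powers of two $\lambda<2n$ and $h\le2\sqrt\lambda$. On each axis $d$, let $F_d$ be the union of the outputs. The estimator of Theorem~\ref{th:algo} is
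\[
\big(\Select(F_1),\Select(F_2)\big).
\]
There are $O(\log^2n)$ guesses, which gives the stated running time.

\section{Application to random grids}\label{sec:random}

Fix $\kappa\in(0,1)$ and put $\bar K=n^\kappa$. Suppose that each cut of each axis is a change-point independently with probability $p=\bar K/n$. An \emph{$\eta$-model} is any distribution of $\U$, independent of $\E$, under which the change-points have this law and $\En\ge\eta$. Thus the grid is random and the levels are arbitrary. Let
\[
\bar H=\min(\bar K^{2/3},\sqrt n).
\]

\begin{theo}\label{th:random}
Let $n\to\infty$. There is a constant $C_\kappa$ such that the following holds.

\emph{(i)} If $\eta\ge C_\kappa\sqrt{\bar K\log\bar K}$, one estimator recovers the grid with probability at least $0.9$ in every $\eta$-model, for $n$ large. If $\eta\le\frac14\sqrt{\bar K\log\bar K}$, there is an $\eta$-model in which every estimator recovers it with probability $o(1)$.

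\emph{(ii)} If $\eta\ge C_\kappa\bar H$, the estimator of Section~\ref{sec:selection} with $\alpha=0.05$ recovers the grid with probability at least $0.9$ in every $\eta$-model, for $n$ large. If (A2) holds and $\eta=o(\bar H)$, or if (A3) holds and $\eta=o(\bar H/\log n)$, there is an $\eta$-model in which every polynomial-time estimator recovers it with probability $o(1)$.
\end{theo}

The exponent $2/3$ has a simple explanation. About $\bar K^2/N$ segments have length of order $n/N$, and each of them could sit in about $N$ places. They can hide a clique as long as $\bar K^2/N\le\sqrt N$. The worst scale is $N=\bar K^{4/3}$, where there are $\bar K^{2/3}$ such segments. The barrier is thus caused by a vanishing fraction of the segments. For $\kappa<3/4$ they are much shorter than a typical segment and much longer than the shortest one, so the minimal spacing does not predict the threshold.

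\section{Conclusion}

We have shown that the two axes of a block wise constant matrix help each other fully from a statistical point of view, but only partly in polynomial time. The difference is measured by the index $H$. For nearly regular grids, for instance when $L=O(K\log K)$, alternating coarsening attains the statistical rate in nearly linear time. For random grids, and under a hidden clique hypothesis, every fast method loses a power of $K$, and alternating coarsening loses no more than it must.

Our results assume independent Gaussian noise with known variance, so they do not apply directly to symmetric count matrices. The constants were not optimized, and we make no claim about numerical performance. A logarithmic factor remains open in the computational lower bound when $H_0>K_0$, or when only (A3) is assumed.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of statistical results}

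\begin{proof}[Proof of Lemma~\ref{lem:window}]
If $r_t<64$, take $w_t=(t,1)$. Then $\U(w_t)=\Delta_t/\sqrt2$, and all the claims are immediate. Otherwise, let $\rho\ge2$ be the power of two in $(r_t/64,r_t/32]$, and let $s$ be a multiple of $\rho/2$ with $|s-t|\le\rho/4$. The support of $w_t=(s,\rho)$ lies in $(t-r_t,t+r_t]$, so that $\U(w_t)=(\rho-|s-t|)\Delta_t/\sqrt{2\rho}$. Its squared norm is at least $9\rho\|\Delta_t\|^2/32\ge\En_t/256$. A window of radius at most $\rho$ whose interior meets that of $w_t$ has its centre within $2\rho+\rho/4\le r_t/8$ of $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:capture}]
Let $I$ be a captured segment of length $a$, and let $s'<s''$ be the two points in the definition. Since $s''-s'\le5a/4$, the pieces inside $(s',s'']$ have length at most $\lceil5a/16\rceil$. Those contained in $I$ cover all of $I$, except for at most $\max(a/8,\lceil5a/16\rceil-1)\le5a/16$ points at each end. On these pieces $\Pi_Gv=v$, which contributes at least $3\omega(I)/8$ to $\|\Pi_Gv\|^2$.
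\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
By \cite[Lemma 8.1]{Bi}, each of the events
\[
X\ge D+B+2\sqrt{(D+2B)x}+2x\qquad\text{and}\qquad X\le D+B-2\sqrt{(D+2B)x}
\]
has probability at most $e^{-x}$. It remains to use $2\sqrt{(D+2B)x}\le2\sqrt{Dx}+B/2+4x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stat}(i)]
Let $\mathcal U$ be the set of all matrices with $\En\ge C\Psi$.

\emph{Step 1: reduction to a posterior sample.} A randomized estimator is a measurable map from $\R^{n\times n}$ to the simplex over a finite set of outputs. These maps form a convex weak$^*$ compact subset of an $L^\infty$ space. For each $\U$, the failure probability is affine and weak$^*$ continuous on this set. By the minimax theorem \cite{Si}, it suffices to find, for each finitely supported prior $\pi$ on $\mathcal U$, an estimator whose average failure probability is at most $\alpha$.

Draw $\U$ from $\pi$, then $\Y$ from \eqref{eq:model}, then $\U'$ from the posterior $\pi(\cdot\mid\Y)$. Our estimator returns the change-points of $\U'$. The triples $(\U,\U',\Y)$ and $(\U',\U,\Y)$ have the same law. Let $M(\U,\U')$ be the set of the windows $w_t$ of $\U$, on both axes, that are null for $\U'$. We shall prove that
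\begin{equation}\label{eq:missed}
\PP\big(M(\U,\U')\ne\emptyset,\ K(\U')\le K(\U)\big)\le\alpha/2.
\end{equation}
By symmetry, the same bound holds with $\U$ and $\U'$ exchanged. Suppose that neither event occurs and that, say, $K(\U')\le K(\U)$. Then $M(\U,\U')$ is empty. The interiors of the $w_t$ are disjoint, so $\U'$ has at least as many change-points as $\U$ on each axis. Hence $K(\U')=K(\U)$, and $M(\U',\U)$ is empty too. The other case is symmetric. In both cases the two matrices have the same numbers of change-points, and the interior of each $w_t$ contains exactly one change-point of $\U'$. This gives \eqref{eq:recover}.

To prove \eqref{eq:missed}, we build a statistic which is small when $\U'$ is viewed as the truth and large when $\U$ is. Let $M$ be a set of windows, and let $S\subset M$ be a nonempty set of windows of one axis with disjoint supports. For a matrix $\V$, let $G$ consist of the change-points of $\V$ and the centres of the windows of $M$ on the other axis. Put
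\[
X(\V,M,S)=\sum_{w\in S}\|\Pi_G\Y(w)\|^2,\qquad D=|S|\operatorname{rank}\Pi_G,\qquad x_{j,m}=m\log(2^{2j+14}/\alpha).
\]

\emph{Step 2: the statistic is small.} Given $\U'$, the matrix $\Y-\U'$ is standard Gaussian. If all the windows of $M$ are null for $\U'$, then $X(\U',M,S)$ is a central $\chi^2$ with $D$ degrees of freedom. For an integer $j\ge0$, at most $2^{j+9}$ windows have radius at least $2^{-j}n/64$. They give at most $2^{(j+10)m}$ pairs $(M,S)$ with $|M|=m$. By Lemma~\ref{lem:chi}, outside an event of probability $\sum_{j\ge0}\sum_{m\ge1}(\alpha2^{-j-4})^m\le\alpha/4$, we have
\begin{equation}\label{eq:small}
X(\U',M,S)\le Q(D,x_{j,|M|})
\end{equation}
for all $j$ and all such pairs made of windows that are null for $\U'$.

\emph{Step 3: the statistic is large.} Now condition on $\U$. Let $K,L,\gamma$ refer to $\U$, and take $j=\lceil\log_2L\rceil$. Every $w_t$ has radius at least $2^{-j}n/64$, and $x_{j,m}\le10m\gamma$. Fix a set $M$ of $m\ge1$ windows $w_t$. Grouping them by axis and parity, choose $S=S(M)\subset M$ on one axis, with disjoint supports and $|S|\ge m/4$. Say that $S$ consists of row windows. Let
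\[
\mathcal V=\{\V\in\operatorname{supp}\pi:\ M(\U,\V)=M,\ K(\V)\le K\},
\]
and assume that this set is not empty.

Fix $\V\in\mathcal V$ and a column change-point $t$ of $\U$. Either $w_t\in M$, or $\V$ has a change-point in the interior of $w_t$. In both cases $G$ has a point within $r_t/8$ of $t$. Thus $G$ captures every column segment of $\U$. By Lemmas~\ref{lem:window} and \ref{lem:capture}, $X(\V,M,S)$ has noncentrality at least $3|S|\En/2048$. Moreover $D\le8K|S|$ and $x_{j,m}\le40|S|\gamma$. If $C$ is large enough, Lemma~\ref{lem:chi} gives
\begin{equation}\label{eq:large}
\PP(\mathcal B_\V\mid\U)\le e^{-x_{j,m}},\qquad\text{where }\mathcal B_\V=\{X(\V,M,S)\le Q(D,x_{j,m})\}.
\end{equation}

We must replace $\V$ by the random matrix $\U'$ without a union bound over $\mathcal V$. Let $P=\sum_{w\in S}\psi_w\psi_w^\top$. The events $\mathcal B_\V$ depend only on $P\Y$. Every $\V\in\mathcal V$ satisfies $P\V=0$, so that $\langle\V,\Y\rangle=\langle\V,\Y-P\Y\rangle$. Consequently
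\[
\pi(\V\mid\Y)\le\nu(\V):=\frac{\pi(\V)\exp(\langle\V,\Y\rangle-\|\V\|^2/2)}{\sum_{\V'\in\mathcal V}\pi(\V')\exp(\langle\V',\Y\rangle-\|\V'\|^2/2)},
\]
where the probability vector $\nu$ depends only on $\Y-P\Y$. Given $\U$, this matrix is independent of $P\Y$. By \eqref{eq:large},
\[
\PP(\U'\in\mathcal V\text{ and }\mathcal B_{\U'}\mid\U)\le\sum_{\V\in\mathcal V}\PE[\nu(\V)\mid\U]\,\PP(\mathcal B_\V\mid\U)\le e^{-x_{j,m}}.
\]
There are at most $(2K)^m$ sets $M$ of size $m$, and $K\le2^j$. The sum of these bounds over $M$ is therefore at most $\alpha/4$.

On the event in \eqref{eq:missed}, inequality \eqref{eq:small} for $M=M(\U,\U')$ and $S=S(M)$ either fails or holds. By Steps 2 and 3, each case has probability at most $\alpha/4$. This proves \eqref{eq:missed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stat}(ii)]
This is the usual second moment argument for vector sequences, as in \cite{PCV}. Split the columns into $K_0$ intervals $J_j$ of length at least $n/(2K_0)$. Let $\U_0$ be equal to $\Lambda j$ on the columns of $J_j$, where $\Lambda$ is large. Put $m=\lceil n/L_0\rceil$, $N=\lfloor n/m\rfloor-2\ge L_0/2-3$ and $\mu^2=\eta/K_0$. For $1\le i\le N$ and $\varepsilon\in\{-1,1\}^{K_0}$, let
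\[
\U_{i,\varepsilon}=\U_0+\mu\sum_j\varepsilon_j\,\phi_{(im,im+m]}\,\phi_{J_j}^\top.
\]
This matrix has three row segments of length at least $m$, and its two row change-points have energy $\eta$. By (A1), all these matrices and $\U_0$ belong to the class when $\Lambda$ is large enough. The $\chi^2$ divergence of the uniform mixture of their laws from the law under $\U_0$ is $(\cosh^{K_0}(\mu^2)-1)/N$. Since
\[
K_0\log\cosh(\mu^2)\le\min\big(\eta,\eta^2/(2K_0)\big)\le\tfrac12\log L_0,
\]
it tends to zero. So no estimator can tell whether $K_1=0$ or $K_1=2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
Use three copies with noise level $\sqrt3$. Dividing them by $\sqrt3$ only changes the constants, so we take the noise level to be one. The first copy gives estimates $\hat t$, and we condition on them, assuming that they recover the grid. Fix a row change-point $t$. The spacing $\hat r$ of $\hat t$ in the estimated grid lies in $[3r_t/4,5r_t/4]$, so that $b=\lfloor\hat r/6\rfloor\ge|\hat t-t|$. If $b=0$, put $\tilde t=\hat t$. Otherwise $r_t/16\le b\le5r_t/24$, and the intervals $I_-=(\hat t-2b,\hat t-b]$ and $I_+=(\hat t+b,\hat t+2b]$ lie in the segments before and after $t$.

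Let $G$ be the set of estimated column change-points. In the second copy, take the sum of the rows in $I_+$ minus the sum of those in $I_-$, divide by $\sqrt{2b}$, and apply $\Pi_G$. The result $z$ has mean $\theta=\sqrt{b/2}\,\Pi_G\Delta_t$, and its noise is standard in dimension at most $4K$. By Lemma~\ref{lem:capture}, $\|\theta\|^2\ge c\En_t$. With probability at least $1-\alpha/(6K)$, we have $\langle z,\theta\rangle\ge\|\theta\|^2/2$ and $\|z\|^2\le C(\|\theta\|^2+K)$. Then $\delta=\langle z,\Delta_t\rangle/\|z\|$ is positive and
\[
b\delta^2\ge c\,\En_t^2/(\En_t+K).
\]
Thus $b\delta^2$ is a large multiple of $\gamma$, and $\delta^2\ge c\|\Delta_t\|^2/(1+K/\En_t)$.

Let $y_i$ be the scalar product of $z/\|z\|$ with row $i$ of the third copy. This sequence has a jump $\delta$ at $t$. With probability at least $1-\alpha/(6K)$, its average $\bar y$ over $I_-\cup I_+$ is within $\delta/4$ of the midpoint of the two levels. Let $\tilde t$ minimize $s\mapsto\sum_{\hat t-b<i\le s}(y_i-\bar y)$ over $|s-\hat t|\le b$. Given $\bar y$, on each side of $t$ this function is a Gaussian random walk with drift at least $\delta/4$. The maximal inequality for exponential martingales gives $\PP(|\tilde t-t|\ge u)\le2e^{-u\delta^2/32}$. Take $u=C\gamma/\delta^2$ and sum over the at most $2K$ change-points.
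\end{proof}

\subsection{Proofs of computational results}

\begin{proof}[Proof of Lemma~\ref{lem:scan}]
Write $T_\ell=\sum_aT^a$, where $T^a\ge0$ is the same maximum restricted to the $a$th of the $\lceil n/\ell\rceil$ cells $(a\ell,a\ell+\ell]\cap(0,n]$. For a standard Gaussian $\xi$, the $T^a(\xi)$ are independent. Bounding the maximum by a sum over the families $\mathcal J$, we get
\[
\PE\, e^{T^a(\xi)/4}\le\sum_{\mathcal J}\prod_{J\in\mathcal J}\sqrt2\Big(\frac{|J|}{2\ell}\Big)^2\le\exp\Big(\frac{\sqrt2}4\sum_{j\ge0}2^j4^{-j}\Big)\le e.
\]
In particular $\PE T^a(\xi)\le4$. By Bernstein's inequality, there is $C_1$ such that the sum of the $T^a(\xi)$ over any fixed set of cells is within $\tau=C_1(\sqrt{\lceil n/\ell\rceil x}+x)$ of its mean, with probability at least $1-e^{-x}/3$. This proves the first claim.

Each $I\in\mathcal K$ contains a dyadic interval $J_I$ with $|I|/8\le|J_I|\le\ell$. Put $B=\sum_I\langle v,\phi_{J_I}\rangle^2\ge\sum_I\omega(I)/8$. With probability at least $1-e^{-x}/3$,
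\[
\sum_I\langle z,\phi_{J_I}\rangle^2\ge\big(\sqrt B-\sqrt{2(x+\log3)}\big)_+^2\ge B/2-5x.
\]
At most $|\mathcal K|$ cells contain some $J_I$. The sum of the $T^a$ over the other cells is an even convex function. By Anderson's inequality \cite{An}, it is stochastically larger at $z$ than at $\xi$. So it is at least $\PE T_\ell(\xi)-4|\mathcal K|-\tau$ with probability at least $1-e^{-x}/3$. Altogether, with probability at least $1-e^{-x}$,
\[
T_\ell(z)-T_\ell(\xi)\ge\frac B2-5x-8\sum_{I\in\mathcal K}\log\frac{16\ell}{|I|}-4|\mathcal K|-2\tau.
\]
Each logarithm is at least $\log2$, so the right-hand side exceeds $2\tau$ if $C_2$ is large enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
The kept windows have disjoint interiors, which gives the first claim. If $w_t\in F$, its interior meets that of a kept window of no larger radius, possibly $w_t$ itself. Lemma~\ref{lem:window} gives the second claim.
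\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:algo}]
We have $g\le30\gamma$ and $K\le\lambda$. Since $h<2\sqrt n$, we also have $2^in/h^2\le\ell_i\le2^{i+2}n/h^2$. The parameters satisfy
\begin{equation}\label{eq:budget}
\sigma_i^4x_i\le C2^i\le2Cg\qquad(0\le i\le R).
\end{equation}
By Lemma~\ref{lem:window}, we may assume that every $\|\U(w_t)\|^2$ is at least as large a multiple of $h+\sqrt{Kg}+g$ as we wish.

\emph{Step 1: four kinds of segments.} Fix a round $i$ and a change-point $t$. Let $v=\U(w_t)$, and let $\omega$ be the corresponding weights on the segments of the other axis. Call such a segment $I$ tiny if $|I|<b_i$. We say that $I$ is
\begin{itemize}
\item \emph{wide} if $|I|\ge8\ell_i$;
\item \emph{exceptional} if it is not wide, and is tiny or adjacent to a tiny segment;
\item \emph{heavy} if it is neither wide nor exceptional, and $\omega(I)\ge A_1(i+1)$;
\item \emph{light} otherwise.
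\end{itemize}
We say that $t$ is \emph{concentrated} at round $i$ if the exceptional and heavy segments have total weight at least $\|v\|^2/2$, and \emph{diffuse} otherwise. None of these notions depends on the noise.

Let $\mathcal P_i$ be the event on which the two following properties hold.
\begin{itemize}
\item[(a)] $|G^i_d|\le32\cdot2^{-i}h^2+K+g$ for $d=1,2$.
\item[(b)] For each axis $d$ and each change-point $t$ of this axis, the light segments of round $i$ that are not captured by $G^i_{3-d}$ have total weight at most $\|\U(w_t)\|^2/4$.
\end{itemize}
The set $G^0_d$ has at most $16n/b_0=32h^2$ points and captures every segment of length at least $b_0$. So $\mathcal P_0$ always holds. In every round, the wide segments are captured by construction.

\emph{Step 2: the scan test finds the concentrated change-points.} Call $\log(16\ell_i/|I|)$ the cost of a segment $I$, and put $y_I=\log(n/(h^2|I|))$. The cost is at most $(i+6)\log2+y_I$. A tiny segment has $y_I\ge(i+1)\log2$, so its cost is at most $7y_I$. Any other segment has cost at most $7(i+1)\log2\le5(i+1)$. By \eqref{eq:H}, the $y_I$ of the tiny segments sum to at most $h$. Each tiny segment has at most two neighbours, so the total cost of the exceptional segments is at most $21h$.

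Let $t$ be concentrated. We apply Lemma~\ref{lem:scan} to $\Y^*(w_t)/2$, whose mean has weights $\omega(I)/4$, and to the family $\mathcal K$ of exceptional and heavy segments. As $A_1=40C_2$, the cost of a heavy segment is at most $\omega(I)/(8C_2)$. It therefore suffices that
\[
\|v\|^2/16\ge C_2\big(21h+\sqrt{(2^{-i}h^2+1)x_i}+x_i\big),
\]
which holds by \eqref{eq:budget}. Hence, if $w_t$ is tested in round $i$, the scan test fails to reject with probability at most $e^{-x_i}$.

\emph{Step 3: the grid test finds the diffuse change-points.} Condition on $G^i_1$ and $G^i_2$, which are independent of $\Y^i$, and suppose that $\mathcal P_i$ holds. If $t$ is diffuse, the captured segments have total weight at least $\|v\|^2/4$. By Lemma~\ref{lem:capture}, the grid statistic has noncentrality at least $3\|v\|^2/(32\sigma_i^2)$. It has $D\le C(2^{-i}h^2+K+g)$ degrees of freedom, and \eqref{eq:budget} gives
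\[
\sigma_i^2(\sqrt{Dx_i}+x_i)\le C(h+\sqrt{Kg}+g).
\]
By Lemma~\ref{lem:chi}, if $w_t$ is tested, the grid test fails to reject with conditional probability at most $e^{-x_i}$.

In the next two steps $i<R$, and we bound $\PP(\mathcal P_i\setminus\mathcal P_{i+1})$. Because $\Y^*$ is reused, the two tests are always handled separately. Statements on scan tests are unconditional. Statements on grid tests are conditional on $(G^i_1,G^i_2)$, on the event $\mathcal P_i$. In both cases, the outcomes for windows of one axis with disjoint supports are independent.

\emph{Step 4: few candidates survive.} Fix an axis. At most $2^{i+10}h^2$ windows are tested in round $i$. Since $\ell_{i+1}/u_i\le2^{2i+11}$, at most $12(i+1)$ radii lie between $u_i$ and $\ell_{i+1}$. Group the tests made on null windows with these radii according to the radius, the family of disjoint supports, and the kind of test. This gives at most $m_i=96(i+1)$ groups of independent tests of level $e^{-x_i}$. As $A_2\ge103$, the number $W$ of rejections in a group satisfies
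\[
\PE\, e^{m_iW}\le\exp\big(2^{i+10}h^2e^{m_i-x_i}\big)\le\exp(2^{-i}h^2).
\]
So $m_iW\le2^{-i}h^2+g$, except with probability $e^{-g}$. Outside an event of probability $m_ie^{-g}$, the total number of these rejections is thus at most $2^{-i}h^2+g$.

Among the kept windows, at most $K$ are non-null. At most $n/\ell_{i+1}\le2^{-i-1}h^2$ have radius above $\ell_{i+1}$, because their interiors are disjoint. There are also at most $2^{-i-1}h^2$ multiples of $\ell_{i+1}$. Adding up, we get property (a) for round $i+1$.

\emph{Step 5: little weight is lost.} Fix a change-point $t$, with $v=\U(w_t)$, and consider its light segments of round $i+1$. For each change-point $s$ of the other axis, let $\beta_s$ be the total weight of those having $s$ as an endpoint. Then
\[
\beta_s\le2A_1(i+2)\le x_i-\log64,\qquad\sum_s\beta_s\le2\|v\|^2.
\]
If $\beta_s>0$, neither segment adjacent to $s$ is tiny at round $i+1$. So $r_s\ge b_{i+1}$, and $w_s$ is tested in round $i$. Assign to $s$ the scan test if $s$ is concentrated at round $i$, and the grid test otherwise. Let $f_s$ be the indicator that this test fails to reject for $w_s$. By Lemma~\ref{lem:select}, a light segment is captured at round $i+1$ unless $f_s=1$ at one of its endpoints. The lost weight is therefore at most $\sum_s\beta_sf_s$.

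Split this sum into four, according to the parity of the rank of $s$ and to its assigned test. Within each part, the $f_s$ are independent and have mean at most $e^{-x_i}$, by Steps 2 and 3. Hence, for each part,
\[
\PE\exp\Big(\sum_s\beta_sf_s\Big)\le\exp\Big(\sum_s\beta_se^{\beta_s-x_i}\Big)\le\exp(\|v\|^2/32).
\]
Each part thus exceeds $\|v\|^2/16$ with probability at most $\exp(-\|v\|^2/32)\le e^{-g}$. Summing over $t$, we get property (b) for round $i+1$ outside an event of probability $8Ke^{-g}$.

\emph{Step 6: the last round.} Every $w_t$ has radius at least $n/(64L)\ge u_R$, so it is tested in round $R$. By Steps 2 and 3, the probability that $\mathcal P_R$ holds and some $w_t$ is not returned is at most $2Ke^{-g}$. The total failure probability is at most
\[
(192R^2+10KR)e^{-g}\le202\lambda g^2e^{-g}\le\alpha/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:algo}]
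For a guess $(h,\lambda)$, the last round makes at most $1024\lambda$ tests, each of level $(\alpha/\lambda)^{20}$. At most $2\lambda$ values of $h$ go with each $\lambda$. So the probability that $F_1$ or $F_2$ contains a null window is at most $2048\alpha^{20}\sum_\lambda\lambda^{-18}\le\alpha/2$. Since $H\le\sqrt L$, one of the guesses satisfies the conditions of Proposition~\ref{prop:algo}. With probability at least $1-\alpha$, each $F_d$ thus contains all the $w_t$ of its axis and no null window. By Lemma~\ref{lem:select}, $\Select(F_d)$ then has at most $K_d$ points, and one within $r_t/8$ of each change-point $t$. These neighbourhoods are disjoint, so the grid is recovered.
\end{proof}

For the lower bounds we need a bipartite form of (A2) and (A3).

\begin{lemma}\label{lem:clique}
Let $N\to\infty$ and $N^{-3/4}\le q=o(N^{-1/2})$. Assume either (A2) and $\mu=1$, or (A3) and $\mu^2=1/(40\log N)$. Let $S_1,S_2\subset\{1,\dots,N\}$ contain each index independently with probability $q$, and let $\Z$ be $\mu\mathbf 1_{S_1}\mathbf 1_{S_2}^\top$ plus standard Gaussian noise. Then every polynomial-time algorithm finds $(S_1,S_2)$ from $\Z$ with probability $o(1)$.
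\end{lemma}

\begin{proof}
Choose $N_0\le N^2$ with $N_0/N\to\infty$ and $q^2N_0\to0$. Put $k=\lceil qN_0\rceil=o(\sqrt{N_0})$. From an instance of size $N_0$, keep the rows $1,\dots,N$ and the columns $N+1,\dots,2N$. Drawing $2N$ balls with or without replacement from an urn of $N_0$ balls of two colours gives laws at total variation distance $O(N/N_0)$ \cite[Theorem 4]{DF}. Also $|k/N_0-q|\le1/N_0$. So, under the alternative, the membership indicators of these $2N$ indices are within $o(1)$ in total variation of iid Bernoulli$(q)$ variables.

In case (A3), we next make the entries Gaussian, as in \cite{MW}. Let $\varphi$ be the standard normal density. Let $f$ be the density of $\mathcal N(\mu,1)$ conditioned on the set $\{x:\varphi(x-\mu)\le\frac32\varphi(x)\}$. The complement of this set has probability $O(N^{-3})$ under $\mathcal N(\mu,1)$, so that $f\le2\varphi$. Replace each edge by a draw from $f$ and each non-edge by a draw from $2\varphi-f$.

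In both cases we obtain pure Gaussian noise under the null hypothesis, and a matrix within $o(1)$ in total variation of $\Z$ under the alternative. Run the algorithm on it. Reject if both returned sets have at least $N^{1/4}/2$ elements and the average entry on their product is at least $\mu/2$. The power is at least the success probability of the algorithm, minus $o(1)$. The level is at most $\sum_{s_1,s_2\ge N^{1/4}/2}N^{s_1+s_2}e^{-s_1s_2\mu^2/8}=o(1)$.
\end{proof}

We shall use this lemma in the following way. Let $I_1,\dots,I_N$ be disjoint intervals, let $J_1,\dots,J_N$ be disjoint intervals, and let $\U_0$ be a known matrix. Draw an $n\times n$ standard Gaussian matrix, replace its coordinates on the orthonormal family $(\phi_{I_i}\phi_{J_j}^\top)$ by the entries of $\Z$, and add $\U_0$. Without knowing $S_1$ and $S_2$, we have produced an observation from \eqref{eq:model} with
\begin{equation}\label{eq:embed}
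\U=\U_0+\mu\sum_{i\in S_1}\sum_{j\in S_2}\phi_{I_i}\phi_{J_j}^\top.
\end{equation}
We shall take
\begin{equation}\label{eq:q}
qN=4\max(\eta/\mu^2,N^{1/4}).
\end{equation}
With probability tending to one, $|S_1|$ and $|S_2|$ then lie between $2\eta/\mu^2$ and $2qN$.

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Let $N=\lfloor h^2/6\rfloor$ and $m=\lfloor n/(2N+1)\rfloor\ge n/h^2$. Take $I_i=J_i=((2i-1)m,2im]$ and $\U_0=0$ in \eqref{eq:embed}. By \eqref{eq:q}, $qN=o(h)$, so Lemma~\ref{lem:clique} applies. All the segments of $\U$ have length at least $m$, whence $L\le h^2\le L_0$ and $H\le h\le H_0$. With probability tending to one, we also have $K\le4qN+1\le K_0$ and $\En=\mu^2\min(|S_1|,|S_2|)\ge\eta$, so that $\U$ is in the class.

Each change-point is a multiple of $m$ and has spacing $m$. If the grid is recovered, rounding to multiples of $m$ gives $(S_1,S_2)$. As $n$ is polynomial in $N$, the average success probability of a polynomial-time estimator tends to zero, and so does its infimum over the class.
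\end{proof}

\subsection{Proof of the result on random grids}

\begin{proof}[Proof of Theorem~\ref{th:random}]
\emph{Upper bounds.} Take $\alpha=0.05$. With probability tending to one $K\le2\bar K$, and then $\Psi\le C_\kappa\sqrt{\bar K\log\bar K}=o(\bar H)$. Theorem~\ref{th:stat} gives the first half of (i). On each axis, the expected number of segments of a given length $a<n$ is at most $np^2+2p$. Moreover $\sum_{1\le a\le b}\log(b/a)\le b$. For $h=10\bar K^{2/3}$, the sum in \eqref{eq:H} therefore has mean at most
\[
(np^2+2p)\,n/h^2\le3\bar K^2/h^2=0.003\,h.
\]
By Markov's inequality, $H\le h$ with probability at least $0.994$. Since also $H\le\sqrt n$, Theorem~\ref{th:algo} gives the first half of (ii).

\emph{A decomposition of the random grid.} Let $m=16\lceil n\bar K^{-4/3}\rceil$ and $N=\lfloor n/(2m)\rfloor$. Then $\sqrt N$ is of order $\bar H$, and $mp\to0$. Group the cuts of an axis into cells $(jm,jm+m]$, leaving out a last incomplete one. A cell is \emph{empty} if it contains no change-point. It is \emph{special} if it contains exactly two, one at an offset in $(m/4,3m/8]$ and one at an offset in $(5m/8,3m/4]$. By the choice of $m$,
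\[
\frac{\PP(\text{special})}{\PP(\text{empty})}\ge\Big(\frac{mp}8\Big)^2\ge\sqrt{\frac mn}\ge\frac c{\sqrt N}.
\]
Given $q=o(N^{-1/2})$, we can therefore mark each special cell independently, with a probability chosen so that $\PP(\text{marked})/\PP(\text{empty})=q/(1-q)$.

With probability tending to one, at least $N$ cells are empty or marked. Call the first $N$ of them \emph{slots}, and call \emph{visible} the change-points outside the slots. Given the positions of the slots and the visible change-points, the slots are marked independently with probability $q$, and the offsets in a marked slot are uniform. The grid can thus be generated in two stages. We first draw the slots, the visible change-points and, in each slot $i$, a candidate pair of cuts delimiting an interval $I_i$. We then draw an independent Bernoulli$(q)$ set $S$ of slots, whose candidate pairs become change-points. Such a change-point has spacing between $|I_i|/2$ and $|I_i|<m/2$.

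An estimator that recovers the grid determines $S$. Indeed, a slot belongs to $S$ if and only if at least two estimated cuts have offsets in $(3m/16,13m/16]$ in this slot. If the slot is in $S$, this holds because its two change-points are estimated within $m/16$. Conversely, suppose that two consecutive estimates have such offsets. Their distance is below $5m/8$, so by \eqref{eq:recover} the corresponding change-points are at distance at most $5m/6$. Each of them is then within $5m/48<3m/16$ of its estimate, and so lies in the slot.

Let the entry $(i,j)$ of $\U_0$ be the number of visible row change-points smaller than $i$, plus the number of visible column change-points smaller than $j$. In both models below, a visible change-point has a jump equal to one on at least $3n/4$ coordinates, and so has energy at least $\eta$. On the event of vanishing probability where a construction fails, we let $\U$ be any matrix with the drawn grid and $\En\ge\eta$.

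\emph{Lower bound in (ii).} Use the decomposition on both axes, with $\mu$ as in Lemma~\ref{lem:clique} and $q$ given by \eqref{eq:q}. This gives intervals $I_i,J_j$ and sets $S_1,S_2$. Define $\U$ by \eqref{eq:embed}. With probability tending to one, the change-points in the slots have energy at least $\mu^2\min(|S_1|,|S_2|)/2\ge\eta$. We have thus defined an $\eta$-model. The first stage can be simulated in polynomial time, and $\Y$ can then be produced from $\Z$. Recovering the grid yields $(S_1,S_2)$, so Lemma~\ref{lem:clique} concludes.

\emph{Lower bound in (i).} Use the decomposition on the rows only, with $q=N^{-3/4}$, and declare all column change-points visible. Let $J_1,\dots,J_{K'}$ be the column segments. With probability tending to one, $K'\ge\bar K/2$. With iid uniform signs $\varepsilon_{ij}$ and $\mu^2=2\eta/K'$, put
\[
\U=\U_0+\mu\sum_{i\in S}\sum_{j\le K'}\varepsilon_{ij}\,\phi_{I_i}\phi_{J_j}^\top.
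\]
This defines an $\eta$-model. Reveal the columns and the first stage to the estimator. Finding $S$ then amounts to $N$ independent testing problems with prior probability $q$. In each of them, the likelihood ratio $\Lambda$ satisfies
\[
\PE_1\Lambda=\PE_0\Lambda^2=\cosh^{K'}(\mu^2)\le e^{2\eta^2/K'}\le\bar K^{1/4}\le\sqrt N
\]
for $n$ large. The Bayes error of each problem is at least $q\,\PP_1(\Lambda\le1/(2q))\ge q(1-2q\sqrt N)\ge q/2$. The probability of finding $S$ is therefore at most $(1-q/2)^N+o(1)$, which tends to zero.
\end{proof}

\end{document}
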